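\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\N}{\mathbb N}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Tree}{\operatorname{Tree}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\up}{{\uparrow}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\lst}[1]{\langle #1\rangle}
\newcommand{\tr}[1]{\lceil #1\rceil}
\newcommand{\su}{\mathsf{s}}

\title{Encoding of Decidable Rigid Theories in Finite Convergent
Rewrite Systems, up to Collapsing Equations}
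\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equation that cannot be oriented, such as proof irrelevance, can sometimes
be turned into rewrite rules by adding a symbol to the signature. We determine
the reach of this device for first-order theories over a finite signature.
There is a finite, terminating and confluent rewrite system, with new symbols,
that proves exactly the equations of a theory between non-variable terms if and
only if the theory is decidable and \emph{rigid}: no term is invariant under a
permutation that moves one of its essential variables. If no variable is equal
to another term, the system is a conservative extension of the theory.
The rules are ordinary unconditional rules, and they are convergent on all open
terms of the extended signature, under every strategy.
\end{abstract}

\section{Introduction}

A proof checker that reasons modulo an equational theory has to decide that
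theory. In \textsc{Dedukti}, the decision procedure is supplied as a finite set
of rewrite rules, which is expected to be convergent, that is, terminating and
confluent. The terms being compared contain variables, so convergence on closed
terms is not enough.

Many theories cannot be oriented as they stand. Hondet and Blanqui~\cite{HB}
met one when encoding the predicate subtyping of PVS, whose pairs ignore the
proof they carry:
\[
  \sy{pair}(t,p,m,h_0)=\sy{pair}(t,p,m,h_1).
\]
Following Knuth and Bendix~\cite{KB}, they rewrite both sides to
$\sy{pair}^\dagger(t,p,m)$, where $\sy{pair}^\dagger$ is a new symbol hidden
from the user. The designer of any further encoding faces the general question:
which theories can be handled by adding symbols?

Two conditions are necessary. The theory must be decidable. It must also be
free of symmetries such as commutativity, since a normal form is fixed by a
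permutation only if each of its variables is.

We prove that, for first-order theories over a finite signature, these two
conditions suffice to capture all equations between non-variable terms
(Theorem~\ref{thm:main}). For theories without collapsing equations $t=x$, this
answers the question completely. For the others, we obtain $t=\iota(x)$ instead
of $t=x$, where $\iota$ is a new symbol that acts as the identity on the
non-variable terms of the theory. We do not know whether $\iota$ can always be
removed.

It is not enough to program a decision procedure with rewrite rules. A rule
cannot recognise a variable or the top of a term, so computations start on
overlapping parts of the input. Their results agree, but only for reasons that
depend on the data. Critical pairs, on the other hand, must be joinable when
the data are replaced by variables. The main construction of this paper
(Theorem~\ref{thm:finite}) reconciles these two facts without losing
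termination.

\paragraph*{Related work}

Kapur and Narendran~\cite{KN} showed that a new generator may be needed to
obtain a finite convergent presentation of a monoid. Squier~\cite{Squier} found
finitely presented monoids with a decidable word problem for which no choice of
generators works. Avenhaus~\cite{Avenhaus} uses extensions of the signature to
describe certain divergent completions by finitely many rules.

The general results known to us weaken the requirement or change the notion of
rewriting. Bergstra and Tucker~\cite{BT} give every computable data type a
finite convergent specification with hidden functions, which accounts for the
equations between closed terms. Bauer~\cite{Bauer} solves decidable word
problems with two rewrite systems applied one after the other. Dershowitz,
Marcus and Tarlecki~\cite{DMT} use ordered rewriting in a conservative
extension. Dei\ss~\cite{Deiss} embeds finitely generated monoids with a
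decidable word problem in monoids with a finite convergent conditional
presentation. See also \cite[Problem~31]{RTA}. To our knowledge, the result for
ordinary rewriting on open terms is new even for the theories of monoids.

Several ingredients are borrowed. Rigidity is the notion of strong support for
nominal sets~\cite{Tzevelekos}. We pass from two events to any number of events
with a majority symbol, as in the interpolation argument of Baker and
Pixley~\cite{BP}. A second use of majority was suggested by the fact that such
an operation makes homotopy groups trivial~\cite{Taylor}. The arbiters of
Section~\ref{sec:arb} are a terminating unfolding of the classical example
$a\leftarrow b\rightleftarrows c\to d$ of local confluence without confluence.
Machines that halt from every configuration go back to Davis~\cite{Davis}, and
our termination proofs use the argument behind dependency pairs~\cite{AG}.

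\paragraph*{Outline}

Section~\ref{sec:rigid} defines rigid theories and states the main theorem.
Section~\ref{sec:labelled} encodes a decidable rigid theory in a convergent
system that is finite except for numerical labels on its symbols.
Section~\ref{sec:finite} encodes such a system in a finite one, and
Section~\ref{sec:correct} proves this last encoding convergent.

\section{Rigid Theories}\label{sec:rigid}

\subparagraph*{Notations}
We follow~\cite{BN}. Terms are first-order and unsorted. We write $\equiv_\cR$
for convertibility in $\cR$, and $t\nf$ for the normal form of $t$. The
\emph{peak} of a critical pair is the term on which the two rules overlap. A
terminating system is confluent if its critical pairs are joinable. On
terminating terms, the union of $\to$ and the proper subterm relation $\rhd$ is
well founded.

A non-terminating term is \emph{minimal} if its proper subterms terminate.
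Every non-terminating term has a minimal subterm, and:
\begin{itemize}
\item[($*$)] a minimal term reduces, by steps below the root, to an instance
$l\sigma$ of the left-hand side of a rule $l\to r$, in such a way that
$u\sigma$ is minimal for some non-variable subterm $u$ of $r$ that is not a
proper subterm of $l$.
\end{itemize}

Let $E$ be a set of equations, possibly infinite, over a finite signature
$\Sigma$. It is \emph{decidable} if $=_E$ is decidable on terms with variables,
and \emph{collapse-free} if no variable is equal to another term.

\begin{definition}[Rigidity]
A variable $x$ is \emph{essential} in $t$ if $t\neq_E t\{x\mapsto y\}$ for a
fresh variable $y$. The theory $E$ is \emph{rigid} if every permutation $\pi$
of the variables such that $t\pi=_E t$ fixes each essential variable of $t$.
\end{definition}

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
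\item $E$ is decidable and rigid.
\item There is a finite convergent rewrite system $\cR$, over a signature
containing $\Sigma$, such that for all non-variable $\Sigma$-terms $s$ and $t$,
we have $s=_E t$ if and only if $s\equiv_\cR t$.
\end{enumerate}
If $E$ is collapse-free, the words ``non-variable'' can be omitted.
\end{theorem}

\begin{proof}[Proof that 2 implies 1]
Equations between non-variable terms are decided by normalisation. If some
non-variable term $e(x)$ is equal to $x$, we replace a side $x$ of an equation
by $e(x)$. Otherwise the remaining equations are trivial to decide.

Let $t\pi=_E t$, where we may assume that $t$ is not a variable. Then
$(t\nf)\pi=t\nf$, so $\pi$ fixes the variables of $t\nf$. Any other variable
$x$ is inessential, because $t\{x\mapsto y\}$ also reduces to $t\nf$.
\end{proof}

The converse is proved in Section~\ref{sec:end}. Adding a symbol $\iota$ with
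the equation $\iota(x)=x$ preserves decidability and rigidity, which gives the
following.

\begin{corollary}
If $E$ is decidable and rigid, there is a finite convergent system $\cR$ such
that $s=_E t$ if and only if $\iota(s)\equiv_\cR\iota(t)$ for all
$\Sigma$-terms, and $\iota(s)\equiv_\cR s$ for all non-variable $\Sigma$-terms.
\end{corollary}

\begin{example}[Monoids]
Read the generators of a monoid as unary symbols. The resulting theory is
rigid, since a term has one variable. So for every finitely generated monoid
with a decidable word problem, including those of Squier, there is a finite
convergent term rewrite system in which $u(x)$ and $v(x)$ are convertible
exactly when the non-empty words $u$ and $v$ are equal in the monoid.
\end{example}

\begin{example}[Self-distributivity]
The law $x(yz)=(xy)(xz)$ preserves the order in which variables first occur,
hence is rigid. It is collapse-free, and decidable by a theorem of
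Dehornoy~\cite{Dehornoy}. It therefore has a finite convergent conservative
extension.
\end{example}

From now on $E$ is decidable and rigid. Essential variables depend only on the
class of a term, and can be computed. Among the terms that are equal to a given
one up to renaming and whose essential variables are $x_1,\dots,x_n$, choose
the first in a fixed enumeration. We call the chosen terms \emph{operations},
of arity $n$, and identify them with their numbers. Rigidity is used only
through the following consequence:
\begin{itemize}
\item[($\dagger$)] each element of the free $E$-algebra on an infinite set $X$
is $c(q_1,\dots,q_n)$ for a unique operation $c$ and a unique tuple of distinct
elements of $X$.
\end{itemize}
Indeed, the orbit of the element determines $c$, its essential variables
determine the set of the $q_i$, and rigidity determines their order. This
decomposition is computable.

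\section{Encoding Rigid Theories in Labelled Systems}\label{sec:labelled}

\subsection{Labelled Systems}

\begin{definition}[Labelled system]
A \emph{labelled system} has finitely many \emph{plain} symbols and finitely
many families $(L_p)_{p\in\N}$ of \emph{labelled} symbols, the arity being
constant in a family. Its rules are
\begin{itemize}
\item finitely many \emph{plain rules}, whose left-hand sides contain no
labelled symbol;
\item the instances, for $p\in\N$, of finitely many \emph{schemes}
$l_i(p)\to r_i(p)$, where $r_i$ is computable and $l_i(p)=L_p(\vec u_i)$ for a
fixed tuple $\vec u_i$ without labelled symbols.
\end{itemize}
\end{definition}

\begin{definition}[Grading]\label{def:graded}
Let $D$ be a join-semilattice with a least element. Give each symbol $f$ a
monotone map $[f]:D^n\to D$ and a monotone map $\gamma_f$ from $D^n$ to the
ordinals. Under a valuation of the variables, a term $t$ then has a
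\emph{value} $[t]$, and $f(\vec t\,)$ has the \emph{grade}
$\gamma_f([\vec t\,])$. We write $t\prec s$ if, under every valuation, every
non-variable subterm of $t$ has a smaller grade than $s$. The system is
\emph{graded} if these maps can be chosen so that
\begin{enumerate}
\item $r\prec l$, and $[r]\le[l]$ under every valuation, for each rule
$l\to r$;
\item for each critical pair whose peak $s$ has a labelled root, the arguments
of $s$ and the two reducts are $\prec s$.
\end{enumerate}
\end{definition}

By monotonicity and condition~1, if $t\prec s$ and $t\to t'$ then $t'\prec s$.
A graded system terminates, since ($*$) leads from any minimal term to one of
smaller grade.

We first encode $E$ in a system $\cA$ with unbounded left-hand sides, and then
bound them.

\subsection{Nodes}

The symbols $\sy{nil}$, $\tau$, $\sy{cons}$, $\sy{cell}$ and $\sy{node}$, of
arities $0$ to $4$, are called \emph{visible}. The system $\cA$ also uses
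$\Sigma$ and a ternary symbol $\sy{wait}$. We write $\lst{t_1,\dots,t_n}$ for
the list built with $\sy{cons}$ and $\sy{nil}$, and $\underline n$ for the list
of $n$ copies of $\sy{nil}$.

A \emph{pattern} is a term made of variables and visible symbols that contains
no $\tau$ and no redex of rule (A3) of Figure~\ref{fig:A}. A substitution is
\emph{elementary} if it identifies two variables, or replaces one variable by
$g(\vec z)$ with $g$ visible and $\vec z$ fresh and distinct. For a tuple
$\vec q$ of patterns, $\mu(\vec q)$ is the number of occurrences of symbols and
variables in $\vec q$, minus the number of distinct variables. Each elementary
substitution on the variables of $\vec q$ strictly increases this quantity.

Let $y_1,\dots,y_k$ be the variables of $\vec q$ in order of first occurrence,
and let $y_{k+1}=\sy{nil}$. Then $W(\vec q)$ is the term
$\sy{cell}(y_1,y_2,\sy{cell}(y_1,y_3,\dots\sy{nil}))$ that has one cell for
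each pair $i<j\le k+1$. By induction on size, a pattern is a \emph{proper node}
if it has the form
\[
  N(c(\vec q))=\sy{node}\bigl(\underline c,\ \underline{\mu(\vec q)},\
  \lst{\vec q},\ W(\vec q)\bigr)
\]
for an operation $c$ and distinct generators $\vec q$, and it is a
\emph{generator} otherwise. Variables and ill-formed nodes are thus generators.
By ($\dagger$), $N$ is a bijection from the free $E$-algebra on the generators
to the proper nodes. Let $\val$ be its inverse on proper nodes, and the
identity on generators.

\begin{figure}[ht]
\begin{align*}
&\tau(\tau x)\to\tau x \tag{A1}\\
&\sy{cons}(\tau x,y),\ \sy{cons}(x,\tau y)\ \to\ \tau\,\sy{cons}(x,y)\tag{A2}\\
&\sy{cell}(x,x,z),\ \sy{cell}(g(\vec y),x,z),\ \sy{cell}(x,\tau y,z),\
 \sy{cell}(x,y,\tau z)\ \to\ \tau\,\sy{nil}\tag{A3}\\
&\sy{node}(x_1,x_2,x_3,x_4)\sigma\to\tau\,\sy{wait}(x_1,x_2,x_3)\sigma
 \quad\text{for }\sigma=\{x_i\mapsto\tau x_i\},\ 1\le i\le4\tag{A4}\\
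&f(\vec x)\to\tau N(f(\vec x))\quad\text{for }f\in\Sigma\tag{A5}\\
&\sy{wait}(\underline c,y,\tau\lst{\vec x})\to\tau N(c(\vec x))\tag{A6}\\
&\sy{wait}(\underline c,\underline h,\lst{\vec q})\to\tau N(c(\val\vec q))
 \quad\text{for patterns $\vec q$ with }\mu(\vec q)>h\tag{A7}
\end{align*}
\caption{The system $\cA$. Here $g$ is any visible symbol, $c$ is any
operation, and the length of the lists is the arity of $c$.}\label{fig:A}
\end{figure}

The last argument of a node watches its variables. When they are instantiated,
the node becomes a $\sy{wait}$ term. The second argument records how much had
been read, and (A7) rebuilds a node only after reading more.

\begin{lemma}[Termination of $\cA$]\label{lem:Aterm}
The system $\cA$ terminates.
\end{lemma}

\begin{proof}
We interpret terms by triples $(w,v,b)$, with a \emph{weight} $w\ge1$ in $\N$,
$v\in\N\cup\{\infty\}$ and $b\in\{0,1\}$. Triples are ordered componentwise,
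the order on $v$ being reversed. Let $b=0$ for terms headed by $\tau$, and
$b=1$ for the other symbols. Let $v(\sy{nil})=0$,
$v(\sy{cons}(x,y))=v(y)+1$, and $v=\infty$ for the other symbols. For
$g\in\{\sy{nil},\tau,\sy{cons},\sy{cell}\}$, let
$w(g(\vec x))=1+\sum w(x_i)$.

Up to renaming, finitely many rules (A6) and (A7) have a first argument of size
at most $k$ and a third argument of size at most $n$. So there is a monotone
function $\beta(k,n)\ge k$ that bounds $3+n$ plus the total weight of the
first, second and fourth arguments of the node they produce, when variables
weigh at most $n$. Put $\Phi(k,n,0)=0$ and
$\Phi(k,n,j+1)=\beta(k,n)+\Phi(\beta(k,n),n,j)$. This function is monotone.
With $n=w(x_3)$ and $j=n^2+\max(0,n-v(x_2))$, let
\begin{align*}
w(\sy{wait}(x_1,x_2,x_3))&=1+w(x_1)+w(x_2)+w(x_3)+\Phi(w(x_1),n,j),\\
w(\sy{node}(x_1,x_2,x_3,x_4))&=1+w(x_4)+w(\sy{wait}(x_1,x_2,x_3)).
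\end{align*}
For $f\in\Sigma$, let $w(f(\vec x))$ be $1+\sum w(x_i)$ plus the weight of the
right-hand side of (A5). The interpretation is monotone, and weights are
strictly increasing in the weight of each argument.

Right-hand sides are headed by $\tau$, so they are least in the components $v$
and $b$. Rule (A2) preserves the weight, and (A1), (A3), (A4) and (A5) decrease
it. In (A6), the new list is lighter than the third argument. This also holds
in (A7), unless the $q_i$ are distinct generators: the new entries are
distinct, and each is some $q_i$ or an entry of a proper node $q_i$. If the
$q_i$ are distinct generators, the list is unchanged and $h$ increases to
$\mu(\vec q)\le n$. In all cases $j$ decreases and $n$ does not increase. With
$k=w(\underline c)$, the right-hand side thus weighs at most
$\beta(k,n)+\Phi(\beta(k,n),n,j-1)=\Phi(k,n,j)$, which is less than the weight
of the left-hand side. Finally, (A2) alone terminates.
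\end{proof}

An \emph{atom} is a variable or a normal term headed by $\sy{wait}$. An
\emph{inert} term is a pattern whose variables have been replaced injectively
by atoms. Every normal term is $t$ or $\tau t$ with $t$ inert, and we call $t$
its \emph{inert part}. We extend $N$, $\val$, $\mu$ and the notion of generator
to inert terms by reading atoms as variables.

A step at a visible symbol with visible ancestors creates an occurrence of
$\tau$ with visible ancestors, and every step preserves the existence of such
an occurrence. A term that has one can only have normal forms headed by $\tau$.

\begin{lemma}[Instances of nodes]\label{lem:inst}
Let $\vec q$ be distinct generator patterns, let $\rho$ be a substitution with
normal values, and let $t_i$ be the inert part of a normal form of $q_i\rho$.
Then $N(c(\vec q))\rho$ reduces to a normal term with inert part
$N(c(\val\vec t\,))$.
\end{lemma}

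\begin{proof}
Assume first that each $q_i\rho$ is inert, and so equal to $t_i$. If $\rho$
maps the variables of $\vec q$ injectively to atoms, no step is needed.
Otherwise some cell of $W(\vec q)\rho$ is a redex, so
$W(\vec q)\rho\to^*\tau\,\sy{nil}$ and (A4) applies. Since
$\mu(\vec t\,)>\mu(\vec q)$, rules (A7) and (A1) give the result.

If some $q_i\rho$ is not inert, its normal forms are headed by $\tau$. Then
$\lst{\vec q\rho}\to^*\tau\lst{\vec t\,}$. Rules (A4), (A6) and (A1) give
$\tau N(c(\vec x))\{\vec x\mapsto\vec t\,\}$, to which the first case applies.
\end{proof}

\begin{lemma}[Confluence of $\cA$]\label{lem:Aconf}
The system $\cA$ is confluent. The normal form of a non-variable $\Sigma$-term
$s$ is $\tau N(s)$, where $s$ is read in the free $E$-algebra.
\end{lemma}

\begin{proof}
We show that each term $t$ is confluent, by induction on ${\to}\cup{\rhd}$. As
in Newman's lemma and the critical pair lemma, it suffices to join a root step
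of $t$ with a step that overlaps it. For (A1)--(A5) this is immediate, using
for (A3) that an inner step produces a term headed by $\tau$.

So let $t=\sy{wait}(\underline c,h,u)$, where $u$ is $\lst{\vec u}$ or
$\tau\lst{\vec u}$, and let $t_i$ be the inert part of $u_i\nf$. We show that
both reducts reduce to $t^\circ=\tau N(c(\val\vec t\,))$. For (A6) this is
Lemma~\ref{lem:inst}. If a step overlaps the left-hand side below the root,
then $u\nf=\tau\lst{\vec t\,}$, and after normalising $u$ we use (A6).

For (A7), write $\vec u=\vec q\rho$. For a subterm $q$ of $\vec q$, let $q^*$
be the inert part of $(q\rho)\nf$. Let $\varphi$ be the homomorphism of
$E$-algebras that sends each generator $q$ among these subterms to $\val q^*$.
By Lemma~\ref{lem:inst}, $\varphi(\val q)=\val q^*$ also holds when $q$ is a
proper node. Put $a=c(\val\vec q)$. By the same lemma, the reduct
$\tau N(a)\rho$ reduces to $\tau N(\varphi(a))$, which is $t^\circ$.

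The second claim follows from (A5) and Lemma~\ref{lem:inst}, by induction on
$s$.
\end{proof}

\subsection{Bounding the Left-Hand Sides}

In this subsection $t\nf$ is the normal form in $\cA$, which is computable. The
system $\cB$ has as plain symbols $\Sigma$, the visible symbols, and
$\sy{vote}$, $\sy{pair}$, $\sy{fst}$ and $\sy{snd}$. It has five labelled
families, of arities $1$ to $5$, all written $\sy{leaf}$.

A \emph{pending} term is a normal term $P$ headed by $\sy{wait}$ whose
arguments are made of variables and visible symbols. An \emph{event} of $P$ is a
set of one or two of its variables. Variables are ordered by first occurrence,
and events lexicographically. For a set $\mathcal E$ of events, let
\[
\Tree(P,\mathcal E)=
\begin{cases}
\sy{leaf}_{P,\mathcal E}\bigl(\vec y,\
 \sy{pair}(z_1,\dots\sy{pair}(z_k,\sy{nil}))\bigr)&\text{if }|\mathcal E|\le2,\\
\sy{vote}\bigl(\Tree(P,\mathcal E_1),\Tree(P,\mathcal E_2),
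 \Tree(P,\mathcal E_3)\bigr)&\text{otherwise.}
\end{cases}
\]
Here $\vec y$ lists the at most four variables that occur in $\mathcal E$, and
$\vec z$ lists the other variables of $P$. The set $\mathcal E_i$ is
$\mathcal E$ without its $i$-th element. For each arity, the pairs
$(P,\mathcal E)$ are numbered by a computable bijection, up to renaming. We
write $\Tree(P)$ when $\mathcal E$ contains all events.

The \emph{translation} $\tr t$ of an $\cA$-normal term commutes with visible
symbols and fixes variables. Any other atom is $P\rho$, where $P$ is pending
and $\rho$ maps its variables injectively to atoms, and we put
$\tr{P\rho}=\Tree(P)\tr\rho$. The rules of $\cB$ are in Figure~\ref{fig:B}.
They form a labelled system.

\begin{figure}[ht]
\begin{align*}
&l\to\tr{l\nf}\quad\text{for each left-hand side $l$ of (A1)--(A5)}\\
&\sy{vote}(x,x,y),\ \sy{vote}(x,y,x),\ \sy{vote}(y,x,x)\ \to\ x\\
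&\sy{fst}(\sy{pair}(x,y))\to x\qquad\sy{snd}(\sy{pair}(x,y))\to y\\
&\sy{leaf}_{P,\mathcal E}(\vec y\sigma,u)\to
 \tr{(P\sigma)\nf}\{z_j\mapsto\sy{fst}(\sy{snd}^{j-1}u)\}_j
 \quad\text{for $\sigma$ elementary on $\vec y$}
\end{align*}
\caption{The labelled system $\cB$.}\label{fig:B}
\end{figure}

\begin{lemma}[Preservation of normalisation]\label{lem:sim}
If $t$ and the values of $\rho$ are $\cA$-normal, then
$\tr t\tr\rho\to_\cB^*\tr{(t\rho)\nf}$.
\end{lemma}

\begin{proof}
If $\sigma$ is elementary and the variables it acts on form an event of
$\mathcal E$, then $\Tree(P,\mathcal E)\sigma\to^*\tr{(P\sigma)\nf}$. This
follows by induction on $\mathcal E$, because the event belongs to at least two
of $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3$.

We now use induction on $t\rho$ for ${\to_\cA}\cup{\rhd}$. The case of a
variable is trivial. After applying the hypothesis to the arguments of a
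visible root, or to the atoms below a root $\sy{wait}$, we may assume that $t$
is $g(\vec x)$ with $g$ visible, or is pending.

In the first case, $t\rho$ is normal or is a redex $l\rho'$. If it is a redex,
$\cB$ makes a step to $\tr{l\nf}\tr{\rho'}$, and the hypothesis applies.

In the second case we use an inner induction on the total size of the values of
$\rho$. If $\rho$ is an injection into atoms, the claim holds by definition.
Otherwise $\rho=\sigma\rho'$, with $\sigma$ elementary and $\rho'$ smaller, and
$\Tree(t)\tr\rho\to^*\tr{(t\sigma)\nf}\tr{\rho'}$. If $t\sigma$ is normal, it is
pending and the inner hypothesis applies. If not, the outer one does.
\end{proof}

\begin{proposition}\label{prop:B}
The system $\cB$ is graded and confluent. Every non-variable $\Sigma$-term $s$
reduces, in at least one step, to the normal form $\tau N(s)$.
\end{proposition}

\begin{proof}
\emph{Grading.} Let $D$ be the set of maps from $\{1,2\}^*$ to the triples of
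Lemma~\ref{lem:Aterm}, ordered pointwise. The value $[\sy{pair}](x,y)$ maps
$1u$ to $x(u)$, $2u$ to $y(u)$, and the empty word to the least triple. Let
$[\sy{fst}](x)(u)=x(1u)$ and $[\sy{snd}](x)(u)=x(2u)$, and let $[\sy{vote}]$ be
the join. The other plain symbols give constant maps, computed as in $\cA$ from
the triples at the empty word. So does $\sy{leaf}_{P,\mathcal E}$, which is
interpreted as $P$, the triple of $z_j$ being read in the last argument at
$2^{j-1}1$. Then $[r]\le[l]$ for all rules.

The grade is $0$ for $\sy{vote}$, $\sy{pair}$, $\sy{fst}$ and $\sy{snd}$. It is
$\omega\cdot w(x)$ for $\tau x$, and $\omega\cdot w(t)$ for any other term $t$
with a plain root. For $\sy{leaf}_{P,\mathcal E}$ it is
\[
  \omega\cdot w(P)+\textstyle\sum_x(5w(x)+b(x)),
\]
where $x$ ranges over the variables of $P$. Condition~1 is checked directly for
(A1), (A2) and the rules with a variable on the right. For the other rules it
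holds whenever normalisation in $\cA$ decreases the weight. There remains a
leaf for which $P\sigma$ is normalised by (A2) alone. The result is then
pending and has the variables of $P\sigma$. The sum decreases, because either a
summand disappears, or the summand of some $g(\vec z)$ is replaced by those of
its at most four arguments.

For condition~2, the non-variable proper subterms of the peak are visible and
lighter than the peak. With condition~1, this also covers the root reducts. A
plain rule can overlap only at the root of an argument. It decreases the weight
of $P$, except for (A2), which decreases $b$.

\emph{Confluence.} Say that $u$ \emph{represents} an $\cA$-term $t$ if
$u\to_\cB^*\tr{t\nf}$. By Lemma~\ref{lem:sim}, if $t$ is normal and $\vec u$
represent $\vec t$, then $\tr t\{\vec x\mapsto\vec u\}$ represents
$t\{\vec x\mapsto\vec t\,\}$. Hence a term made of variables, visible symbols
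and symbols of $\Sigma$ is represented by itself and by each of its one-step
reducts. This joins the critical pairs between the rules that come from $\cA$.
With Lemma~\ref{lem:Aconf}, it also proves the last claim. The critical pairs
of $\sy{vote}$ are trivial.

The remaining peaks are $\sy{leaf}_{P,\mathcal E}(\vec s,u)$, where $u$ is a
variable and $\vec s$ contains only variables and visible symbols. Up to the
substitution for the $z_j$, each root reduct represents
$P\{\vec y\mapsto\vec s\,\}$. After an inner step, some argument is headed by
$\tau$. A root step is then possible, and yields a representative of the same
term.
\end{proof}

\section{Encoding Labelled Systems in Finite Systems}\label{sec:finite}

This section and the next prove the following result, in which $\cB$ is
arbitrary.

\begin{theorem}\label{thm:finite}
Let $\cB$ be a graded confluent labelled system. There is a finite convergent
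system $\cR$, whose signature contains the plain symbols of $\cB$ and a unary
symbol $\up$, with the following property. If $s\to_\cB^+t$, where $t$ is
normal and neither term contains a labelled symbol, then the $\cR$-normal form
of $s$ is $\up t$.
\end{theorem}

Labels will become numerals, and right-hand sides will be computed by counter
machines. A label may then be replaced by a variable, in which case nothing can
be computed and the critical pairs of $\cB$ cannot be joined as they are in
$\cB$. We therefore delay each labelled step by counting through its label. At
the start of the count, the step can be abandoned in favour of an overlapping
one. At the end, it is performed. An \emph{arbiter} moves back and forth between
these two outcomes, and on each pass it advances along a conversion from one to
the other.

\subsection{Conversions of Bounded Size}

The arbiter must hold the terms of this conversion in finitely many counters.
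Labels and numerals are not counted in the size of a term.

\begin{lemma}[Bounded conversions]\label{lem:bounded}
In Theorem~\ref{thm:finite}, we may assume that $\cB$ has finitely many
right-hand sides up to labels, and that there is a bound with the following
property. For each critical pair whose peak $s$ has a labelled root, one can
compute a conversion between the two reducts in which every term $t$ has size
within the bound, has its variables among those of $s$, and satisfies
$t\prec s$ and $[t]\le[s]$.
\end{lemma}

\begin{proof}
Let $k$ exceed the number of variables of every $l_i(p)$ and of every such
peak, and let $\vec x=x_1,\dots,x_k$. Make all grades positive, and add a plain
constant $\ast$ of grade $0$. Add labelled symbols $T_t$ and $K_C$, for the
terms $t$ and contexts $C$ over the symbols so far and the variables $\vec x$,
with the schemes
\begin{gather*}
T_{x_j}(\vec x)\to x_j,\qquad
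T_{f(t_1,\dots,t_n)}(\vec x)\to f(T_{t_1}(\vec x),\dots,T_{t_n}(\vec x)),\qquad
K_\square(\vec x,\vec y,z)\to z,\\
K_{C[f(t_1,\dots,t_{j-1},\square,t_{j+1},\dots,t_n)]}(\vec x,\vec y,z)\to{}\\
K_C\bigl(\vec x,\vec y,f(T_{t_1}(\vec y),\dots,T_{t_{j-1}}(\vec y),z,
T_{t_{j+1}}(\vec x),\dots,T_{t_n}(\vec x))\bigr).
\end{gather*}
If the variables of $l_i(p)$ are $x_1,\dots,x_n$, replace $r_i(p)$ by
$T_{r_i(p)}(x_1,\dots,x_n,\ast,\dots,\ast)$. There are now finitely many
right-hand sides up to labels. Old steps are simulated, and the peaks are
unchanged, so critical pairs remain joinable.

The \emph{expansion} of a term is its normal form for the schemes of $T$ and
$K$. We give $T_t(\vec x)$ and $K_C(\vec x,\vec y,z)$ the values of their
expansions. Their grade is $\omega\cdot\eta+n$. Here $\eta$ is the largest old
grade of a subterm of the expansion, or $0$ if there is none, and $n\ge1$ is
the size of $t$ or $C$. An old grade $\gamma$ becomes $\omega\cdot\gamma$.
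Inspection of the schemes shows that this is a grading.

Let $\sigma$ be a substitution, and put
$\vec y=(T_{x_j\sigma}(\vec x))_j$. By induction on $t$, for all $C$, there is a
conversion of bounded size from $K_C(\vec x,\vec y,T_t(\vec y))$ to
$K_C(\vec x,\vec y,T_{t\sigma}(\vec x))$. For a variable it takes one step. For
$t=f(t_1,\dots,t_n)$, first unfold $T_t$. Then, for $j=n,\dots,1$, move the
hole to the $j$-th argument by a backward $K$ step, use the hypothesis for
$t_j$, and move the hole back. Finally fold $T_{t\sigma}$. The bound does not
grow, because the context is stored in a label. Taking $C=\square$, we obtain a
bounded conversion
\begin{equation}\label{eq:subst}
  T_t\bigl(T_{x_1\sigma}(\vec x),\dots,T_{x_k\sigma}(\vec x)\bigr)
  \leftrightarrow^*T_{t\sigma}(\vec x).
\end{equation}

Now let $t=C[l\sigma]\to C[r\sigma]=t'$ be an old step in which $x_k$ does not
occur. By \eqref{eq:subst}, $T_t(\vec x)$ converts to a term
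$T_{C[x_k]}(\dots,T_{l\sigma}(\vec x))$. In its last argument, unfold the
symbols of $l$ and apply the rule. Convert the result to $T_{r\sigma}(\vec x)$,
by folding for a plain rule and by \eqref{eq:subst} for a scheme. Another use
of \eqref{eq:subst} leads to $T_{t'}(\vec x)$. Every subterm met on the way
expands to a variable, to $\ast$, or to a subterm of $t$ or $t'$.

In the same way, each reduct of a peak $s$ converts to $T_t(\vec x)$, where $t$
is the corresponding old reduct. We reduce the two old reducts to their common
normal form, translate each step as above, and replace by $\ast$ the variables
that do not occur in $s$. The inequalities hold for the old terms, hence for
the new ones by the remark on expansions.
\end{proof}

\subsection{Encoding the Rules}\label{sec:rules}

In our counter machines, each non-halting state $c$ tests one counter and has
two \emph{branches}. One is taken when the counter is zero, and the other
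decrements it. A branch may also increment one other counter, and it moves to a
state $c'$. We write it $(c,\vec n)\mapsto(c',\vec n')$, where $\vec n$ and
$\vec n'$ are tuples of terms over $0$, $\su$ and variables. An instruction that
needs no test uses a spare counter.

We need machines that halt from every configuration. Consider a program in
which every branch preserves $n_0+n_1$, and which halts when started on
$(p,0,\dots,0)$. It can read its input by moving units between $n_0$ and $n_1$.
Add a clock, and a bound stored as the sum of two counters. The new initial
state begins a routine that increments the bound, empties the work counters,
moves $n_1$ into $n_0$, sets the clock to the bound and enters the program.
Each loop of this routine empties a counter, so the routine always ends. Before
each instruction of the program, we decrement the clock, or return to the
initial state if it is zero. From any configuration, the machine now halts or
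reaches the initial state. From there it runs the program on $n_0+n_1$ with
increasing bounds, and so it halts.

Number the schemes $1,\dots,m$. For each $i$, take such a machine that computes
$r_i(p)$ from $p$, starting in the state $c_0$. Each halting state $c$ specifies
a right-hand side $r_{i,c}(\vec n)$ of the scheme, whose labels are read from
the counters.

A labelled term $L_p(\vec t\,)$ becomes $L(\su^p0;\vec t\,)$. The arguments
before a semicolon are called \emph{counters}, and all others \emph{ordinary}.
Every step other than an addition leaves a mark $\up$: we write
$l\Rightarrow r$ for the rule $l\to\up r$, and $s\Rightarrow^*t$ for
$\up s\to^*\up t$. The basic rules are in Figure~\ref{fig:R}, where $\vec x$
lists the variables of $l_i(p)$.

\begin{figure}[ht]
\begin{align*}
&0+x,\ x+0\ \to\ x\qquad\quad \su x+y,\ x+\su y\ \to\ \su(x+y)\tag{R1}\\
&\up\up x\to\up x\qquad\quad
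 F(\dots,\up x,\dots)\Rightarrow F(\dots,x,\dots)\tag{R2}\\
&l\Rightarrow r\quad\text{for each plain rule $l\to r$ of $\cB$}\tag{R3}\\
&l_i(p)\Rightarrow\sy{count}_i(p,0;\vec x)\tag{R4}\\
&\sy{count}_i(\su a,b;\vec x)\Rightarrow\sy{count}_i(a,\su b;\vec x)\qquad
 \sy{count}_i(0,b;\vec x)\Rightarrow\sy{run}_{i,c_0}(b,\vec0;\vec x)\tag{R5}\\
&\sy{run}_{i,c}(\vec n;\vec x)\Rightarrow\sy{run}_{i,c'}(\vec n';\vec x)
 \ \text{ for each branch}\tag{R6}\\
&\sy{run}_{i,c}(\vec n;\vec x)\Rightarrow r_{i,c}(\vec n)
 \ \text{ for each halting state}\tag{R7}
\end{align*}
\caption{The basic rules. In (R2), $F$ is a symbol of $\cB$, a $\sy{count}$ or
a $\sy{run}$, and the marked argument is ordinary. In (R4), $p$ is a
variable.}\label{fig:R}
\end{figure}

If $t\to_\cB t'$, the basic rules give $t\to^+\up t'$, and so
$t\Rightarrow^*t'$. If each new mark is moved to the top and merged at once,
the sizes of the intermediate terms are bounded in terms of the sizes of $t$
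and $t'$.

An \emph{overlap} $o$ of the scheme $i$ is one of the following. In each case
$\theta_o$ is the most general unifier.
\begin{itemize}
\item A scheme $j>i$ such that $l_j(p)$ unifies with $l_i(p)$. We put
$Y_o^-(p)=\sy{count}_j(p,0;\vec x'\theta_o)$, where $\vec x'$ lists the
variables of $l_j(p)$.
\item A plain rule and a non-variable position of $l_i(p)$ at which its
left-hand side unifies. We let $Y_o^-(p)$ be the corresponding $\cB$-reduct of
$l_i(p)\theta_o$.
\end{itemize}
In both cases $Y_o^+(p)=\sy{run}_{i,c_0}(p,\vec0;\vec x\theta_o)$, and $\vec y$
lists the variables of $\vec x\theta_o$. We order the overlaps of $i$ linearly.

For $p\in\N$, the terms $Y_o^-(p)$ and $Y_o^+(p)$ reduce by $\Rightarrow^*$ to
the two reducts of a critical pair of $\cB$. Simulating each step of the
conversion of Lemma~\ref{lem:bounded}, we get a conversion $\kappa_{o,p}$ from
$\up Y_o^-(p)$ to $\up Y_o^+(p)$ by basic rules. It is computable from $p$. Its
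terms are headed by $\up$, their counters are numerals, and their size is
bounded independently of $p$.

\subsection{Arbiters}\label{sec:arb}

We fix an overlap $o$ and omit it from the notation. We write $s\approx t$ if
$\up s$ and $\up t$ are joinable, and $\pi$ for the term $n_0+n_1$.

\begin{lemma}[Annotated machines]\label{lem:driver}
There is a counter machine that halts from every configuration and whose
branches preserve $n_0+n_1$, together with a term $Z_c(\vec n)$ for each state
$c$, such that the following hold. The terms $Z_c$ are built from the symbols of
the basic rules, counter variables and $\vec y$.
\begin{enumerate}
\item $Z_c=Y^-(\pi)$ for the initial state $c=c_0$, and $Z_c=Y^+(\pi)$ for the
halting state.
\item Each branch $(c,\vec n)\mapsto(c',\vec n')$ is designated either
\emph{sound}, and then $Z_c(\vec n)\approx Z_{c'}(\vec n')$, or a
\emph{restart}, and then $c'=c_0$.
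\item On the run from $(c_0,p,0,\dots,0)$, each $\up Z_c(\vec n)$ is a term of
$\kappa_p$ once its sums are evaluated.
\end{enumerate}
\end{lemma}

\begin{proof}
Each term of $\kappa_p$ is obtained by substituting numerals in $\up S$, for one
of finitely many terms $S(\vec e)$ whose counters are distinct variables. Each
step, in either direction, is an instance of one of finitely many steps between
terms $\up S(\alpha(\vec g))$ and $\up S'(\alpha'(\vec g))$. Here the entries of
$\alpha$ and $\alpha'$ have the form $\su^j0$ or $\su^jg$. To see this, take the
most general instance of the source on which the rule applies.

The program has the counters $n_0$, $n_1$, $\vec e$ and $\vec g$, and work
counters that occur in no annotation. It computes $\kappa_p$ under the
annotation $Y^-(\pi)$, and moves $n_1$ back into $n_0$. It then follows
$\kappa_p$, keeping $S$ in its state and the numerals in $\vec e$. The following
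actions are sound:
\begin{itemize}
\item decrementing a counter $e$ while replacing $e$ by $\su e$ in the
annotation, and the converse increment;
\item finding $e=0$ and exchanging occurrences of $e$ and $0$ in the annotation;
\item replacing the annotation $Z$ by any $Z'\approx Z$.
\end{itemize}
To make a step of $\kappa_p$, the program starts with $\vec g=0$. It subtracts
from $\vec e$ the constants $j$ of $\alpha$, and passes to the annotation
$S(\alpha(\vec g)+\vec e)$. To add a unit to a counter $g$, it decrements each
$e_k$ such that $g$ occurs in $\alpha_k$, moves the new symbols $\su$ across the
sums, and increments $g$. This restores the annotation. After the required
number of repetitions $\vec e=0$, and the annotation becomes
$S(\alpha(\vec g))$. The program replaces it by $S'(\alpha'(\vec g))$, and runs
the same procedure backwards to reach $S'(\vec e)$.

To enter $\kappa_p$, it passes to the annotation $Y^-(n_0+g)$ while $n_1=g=0$.
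It then moves each unit of $n_0$ to $n_1$, passing to $Y^-(n_0+\su g)$, and
increments $g$. This leads to $Y^-(g)$, which has the form $S(\alpha(g))$. It
leaves $\kappa_p$ by the converse procedure, and halts with $Y^+(\pi)$.

Every unexpected outcome of a test is a restart. Finally we add the clock of
Section~\ref{sec:rules}. The states of the initial routine are annotated by
$Y^-(\pi)$, a test of the clock has the annotation of the instruction that
follows it, and an expired clock is a restart.
\end{proof}

A \emph{position} $q$ has a coordinate $(a,b)$ for each counter of this machine,
and $|q|$ is the tuple of the terms $a+b$. A \emph{step in direction $+$}
changes one coordinate $(\su a,b)$ to $(a,\su b)$, and a step in direction $-$
does the converse. A coordinate is \emph{at the end $+$} if it is $(0,b)$, and
\emph{at the end $-$} if it is $(a,0)$. A position is at an end if all its
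coordinates are.

An \emph{arbiter} is a term $\sy{arb}_{c,d,\delta,\phi}(q,h;\vec y)$. It has a
machine state $c$, a \emph{pointer} at position $q$ with direction $d$, a
\emph{head} at position $h$ with direction $\delta$, and a flag
$\phi\in\{\mathrm{due},\mathrm{done}\}$. The \emph{tested} coordinate is that of
the counter tested by $c$, chosen arbitrarily for the halting state. We write
$\Maj(s,t,u)$ for $\sy{maj}(\up s,\up t,\up u)$. The clauses below describe
finitely many rules $l\Rightarrow r$, in which anything not mentioned is
unchanged. The terms $Z_c$ and $\pi$ are evaluated at $|q|$, for the pointer $q$
of the left-hand side.

\begin{description}
\item[Move.] The pointer makes a step in direction $d$. Or the head makes a step
in direction $\delta$, but not on the tested coordinate if $\phi=\mathrm{due}$.
\item[Turn.] If $\phi=\mathrm{done}$ and $h$ is at the end $\delta$, then
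$\delta$ is reversed and $\phi$ becomes $\mathrm{due}$.
\item[Flip.] If $q=h$ and $d=\delta$, then $d$ is reversed. If
$\phi=\mathrm{due}$, we also require the tested coordinate to be at the end
$-\delta$.
\item[Execute.] Let $c$ be non-halting, let $\phi=\mathrm{due}$, and let the
tested coordinate of $h$ be at the end $-\delta$. The zero branch applies if
this coordinate is $(0,0)$ in both $q$ and $h$. The other branch removes an
$\su$ from this coordinate in $h$, and from either half of it in $q$. An
increment adds an $\su$ in both positions, to the half $b$ if $\delta=+$ and to
the half $a$ if $\delta=-$. The state becomes $c'$ and $\phi$ becomes
$\mathrm{done}$. For a restart, the new arbiter is placed in the context
$\Maj(Z_c,\square,Y^+(\pi))$.
\item[Exit.] If $q$ is at the end $d$, the arbiter rewrites to
$\Maj(Z_c,Y^d(\pi),Y^+(\pi))$.
\item[Stop.] If $c$ is the halting state, the arbiter rewrites to $Y^+(\pi)$.
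\end{description}

The \emph{initial arbiter} $G_o(a,b)$ is
$\sy{arb}_{c_0,-,+,\mathrm{done}}(q,q;\vec y)$, where $q$ is $(a,b)$ on the
counter $n_0$ and $(0,0)$ on the others. The finite system $\cR$ consists of the
basic rules, the rules of the arbiters of all overlaps, and the rules of
Figure~\ref{fig:split}.

\begin{figure}[ht]
\begin{align*}
&\sy{maj}(x,x,y),\ \sy{maj}(x,y,x),\ \sy{maj}(y,x,x)\ \Rightarrow\ x\tag{R8}\\
&X(a,b;\vec x\theta_o)\Rightarrow
 \Maj\bigl(\sy{out}_o(a,b;\vec x\theta_o),\ G_o(a,b),\
 \sy{in}_o(a,b;\vec x\theta_o)\bigr)\tag{R9}\\
&\sy{out}_o(\su a,b;\vec x)\Rightarrow\sy{out}_o(a,\su b;\vec x)\qquad
 \sy{out}_o(0,b;\vec x)\Rightarrow\sy{run}_{i,c_0}(b,\vec0;\vec x)\tag{R10}\\
&\sy{in}_o(a,\su b;\vec x)\Rightarrow\sy{in}_o(\su a,b;\vec x)\qquad
 \sy{in}_o(a,0;\vec x\theta_o)\Rightarrow Y_o^-(a)\tag{R11}\\
&X'(a,b;\dots,\up x,\dots)\Rightarrow\sy{count}_i(a,b;\dots,x,\dots)\tag{R12}
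\end{align*}
\caption{The rules for an overlap $o$ of the scheme $i$. The symbol $X$ is
$\sy{count}_i$, or $\sy{out}_{o'}$ or $\sy{in}_{o'}$ with $o'<o$. The symbol
$X'$ is $\sy{out}_o$ or $\sy{in}_o$.}\label{fig:split}
\end{figure}

An arbiter never inspects its ordinary arguments. If the arguments of (R9)
change, a mark reaches the two outer terms. They then become equal by (R12), and
the arbiter is discarded by (R8).

\section{Correctness of the Encoding}\label{sec:correct}

\subsection{Local Confluence}

\begin{lemma}[Critical pairs of arbiters]\label{lem:arb}
The critical pairs between the rules of an arbiter are joinable.
\end{lemma}

\begin{proof}
All overlaps are at the root. By (R1), the sums of two positions that differ by
a step are joinable, and so are the values of $\pi$ before and after a branch.
We use this silently, in particular for the contexts added by restarts. In the
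halting state every reduct reduces to $Y^+(\pi)$, so we assume that $c$ is not
halting.

\begin{description}
\item[Move, Turn and Execute.] Distinct moves commute. Turn commutes with moves
of the pointer, and overlaps neither moves of the head nor Execute. Execute
commutes with moves of the head. After a move of the pointer, the same branch
can still be executed, so that the resulting pointers are equal or differ by one
step. Two executions that remove $\su$ from different halves also give pointers
that differ by one step. One move then joins them.

\item[Exit with Move or Turn.] The pointer cannot move, and the other steps
leave the same exit available.

\item[Exit with Execute.] After the execution, at most one move brings the
pointer to the end $d$, and we exit. For a sound branch, the two results are
joinable because $Z_c(\vec n)\approx Z_{c'}(\vec n')$. For a restart, we get
\[
 \Maj\bigl(Z_c,\ \Maj(Y^-(\pi),Y^d(\pi),Y^+(\pi)),\ Y^+(\pi)\bigr).
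\]
The inner majority reduces to $Y^d(\pi)$, whichever direction $d$ is.

\item[Flip with Move.] Here $q=h$ and $d=\delta$. Let $q'$ be the position after
the move, and describe an arbiter by its pointer, its head and $d$. If the head
can make this step, both $(q',q,\delta)$ and $(q,q',\delta)$ reduce to
$(q',q',\delta)$, then to $(q',q',-\delta)$, and then to $(q,q',-\delta)$. The
last is a reduct of $(q,q,-\delta)$. Otherwise $\phi=\mathrm{due}$ and the
pointer has moved an $\su$ on the tested coordinate. We execute on both sides,
removing this $\su$. Pointer and head coincide again, and a flip joins the
results.

\item[Flip with Execute.] The execution preserves $q=h$, and the two steps
commute.

\item[Flip with Turn.] The sequence Flip, Turn, Flip has the same result as
Turn.

\item[Flip with Exit.] Here $q=h$ is at the end $\delta$. If
$\phi=\mathrm{done}$, we follow the flip by Turn, Flip and Exit. If
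$\phi=\mathrm{due}$, the tested coordinate is at both ends, so it is $(0,0)$.
After the flip we execute the zero branch, which keeps $q=h$ at the end
$\delta$, and continue with Turn, Flip and Exit. The result is the one treated
under Exit with Execute.\qedhere
\end{description}
\end{proof}

Let $H_o(a,b)$ be the term $\Maj(\dots)$ of rule (R9).

\begin{lemma}[Outcomes of an overlap]\label{lem:H}
We have $H_o(\su a,b)\approx H_o(a,\su b)$. Moreover
$H_o(a,0)\Rightarrow^*Y_o^-(a)$ and $H_o(0,b)\Rightarrow^*Y_o^+(b)$.
\end{lemma}

\begin{proof}
A move of the head of $G_o(\su a,b)$ and a move of the pointer of $G_o(a,\su b)$
give the same term. The outer arguments are joined by (R10) and (R11).

Exit and (R8) give $G_o(a,0)\Rightarrow^*Y_o^-(a)$, which is also a reduct of
the third argument. Turn, Flip, Exit and (R8) give
$G_o(0,b)\Rightarrow^*Y_o^+(b)$, which is also a reduct of the first argument.
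In both cases (R8) concludes.
\end{proof}

Fix a labelled family $L$ and a variable $p$. The \emph{idle} terms for a tuple
$\vec s$ of $\cB$-terms are $L(p;\vec s)$ and the terms
$\sy{count}_i(p,0;\vec x\sigma)$ such that $l_i(p)\sigma=L(p;\vec s)$.

\begin{lemma}[Idle terms]\label{lem:idle}
If $t$ and $t'$ are idle terms for $\cB$-convertible tuples, then $t\approx t'$.
\end{lemma}

\begin{proof}
Let $t^\circ$ be the idle term for $\vec s\nf$ given by the last scheme that
matches, or $L(p;\vec s\nf)$ if none does. We show that $t\Rightarrow^*t^\circ$
for each idle term $t$ for $\vec s$. For $L(p;\vec s)$ this is clear. For
$\sy{count}_i(p,0;\vec x\sigma)$ we use induction on $\vec s$ for $\to_\cB$, and
then on $m-i$.

If a value of $\sigma$ is $\cB$-reducible, we simulate the step and obtain an
idle term for a proper reduct of $\vec s$. Otherwise, unless $t=t^\circ$, either
a plain rule applies at a non-variable position of $l_i(p)$, or a later scheme
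matches. So (R9) applies for some $o$, and Lemma~\ref{lem:H} leads to an instance
of $Y_o^-(p)$. This is an idle term for a proper reduct of $\vec s$, or for
$\vec s$ with a later scheme.
\end{proof}

\begin{proposition}\label{prop:lc}
All critical pairs of $\cR$ are joinable.
\end{proposition}

\begin{proof}
We distinguish cases on the root of the peak. The cases of $+$, $\up$ and
$\sy{maj}$ are immediate, and arbiters are covered by Lemma~\ref{lem:arb}. The
overlaps of (R2) and (R12) among themselves are joined by moving all marks to the
top.

\begin{description}
\item[A symbol of $\cB$, or $\sy{run}$.] An overlap of $l\Rightarrow r$ with (R2)
replaces a variable $x$ by $\up x$. Marks can be moved out of $l$ and out of $r$,
so both reducts reduce to $\up r$. Overlaps of (R3) with (R3) are joined by
simulating $\cB$, which is confluent. Overlaps of (R4) with (R3) or (R4) are
joined by Lemma~\ref{lem:idle}. The machines are deterministic, so there are no
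other overlaps.

\item[$\sy{count}_i$, $\sy{out}_o$ or $\sy{in}_o$, when one step is (R2), (R3) or
(R12).] Let the peak be $X(a,b;\vec t\,)$. After this step we move the marks to
the top, and reach $\up\,\sy{count}_i(a,b;\vec t\,')$. Here $\vec t\,'$ is
$\vec t$ without its marks or after a plain step. If the other step is (R9), we
make the same reductions in the two outer arguments of the majority, and (R8)
gives the same term. If it is the second rule of (R11), we move out the marks and
apply Lemma~\ref{lem:idle}. If it is any other rule of (R5), (R10) or (R11), we
move out the marks, and one step of (R5) joins the two sides.

\item[$\sy{count}_i$, $\sy{out}_o$ or $\sy{in}_o$, otherwise.] One step is (R9),
for some overlap $o'$. If the other step moves an $\su$, we follow it by (R9) and
use the first claim of Lemma~\ref{lem:H}. If it starts a run, we use the last
claim of that lemma. If it is the second rule of (R11), Lemma~\ref{lem:H} leaves
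us with instances of $Y_{o'}^-(a)$ and $Y_o^-(a)$, and Lemma~\ref{lem:idle}
applies. Finally, let it be (R9) for another overlap, say $o''>o'$. Then (R9) for
$o''$ applies to both outer arguments of $H_{o'}(a,b)$, and (R8) gives
$H_{o''}(a,b)$.\qedhere
\end{description}
\end{proof}

\subsection{Termination}

\begin{proposition}\label{prop:sn}
The system $\cR$ terminates.
\end{proposition}

\begin{proof}
\emph{Configurations.} Every term $t$ denotes a number $\nu(t)$. The symbols
$0$, $\su$ and $+$ have their usual meaning, and all other terms denote $0$.
Rewriting preserves $\nu$. The \emph{configuration} of a term consists of its
root symbol and the numbers denoted by its counters.

Some rules change the configuration and keep the ordinary arguments. These are
the first rules of (R5), (R10) and (R11), rule (R6), the passage from $X$ to
$\sy{out}_o$ or $\sy{in}_o$ in (R9), and the passage from an arbiter to an
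arbiter. The relation they induce on configurations is well founded. Indeed, (R9)
increases the overlap, and the machines halt from every configuration. In an
arbiter, the state and $|h|$ follow a run of the machine, so there are finitely
many executions. Two turns are separated by an execution, and two flips by a
turn. Between these events there are finitely many moves.

By K\"onig's lemma, an arbiter reaches finitely many configurations. Its
\emph{outputs} are the terms $Z_c$, $Y^-(\pi)$ and $Y^+(\pi)$, evaluated at the
numbers $|q|$, in all these configurations, including the present one. The only
output of a $\sy{run}$ term is the right-hand side with which its machine halts.

\emph{Values and heights.} We extend values to all terms, reading counters
through $\nu$, and we give each non-variable term an ordinal \emph{height}.
\begin{itemize}
\item For $0$, $\su$, $+$, $\up$ and $\sy{maj}$, the value is the join of the
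values of the arguments, and the height is $0$.
\item A symbol of $\cB$ keeps its value. If the grade is $\gamma$, the height is
$\omega^2\cdot(\gamma+1)$.
\item The terms $\sy{count}_i(a,b;\vec x)$, $\sy{out}_o(a,b;\vec x)$ and
$\sy{in}_o(a,b;\vec x)$ have the value of $l_i(a+b)$. If that term has grade
$\gamma$, their height is $\omega^2\cdot\gamma+\omega\cdot(m+1-i)$.
\item For $\sy{run}$, and then for $\sy{arb}$, the value is the join of the
values of the outputs. The height is the successor of the largest height of a
subterm of an output, variables counting as $0$.
\end{itemize}
The last clause is not circular, since outputs of runs are $\cB$-terms and
outputs of arbiters contain no arbiter. Values and heights are monotone in the
values of the arguments.

By condition~1 of Definition~\ref{def:graded}, the run started by (R5) or (R10)
has height at most $\omega^2\cdot\gamma+1$. It follows that basic rules increase
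neither the value of a term nor the largest height of its subterms.

Let $s=l_i(p)\theta_o$, with $p\in\N$, have grade $\gamma$. Each term of
$\kappa_{o,p}$ is a reduct, by basic rules, of $\up Y_o^-(p)$, of
$\up Y_o^+(p)$, or of some $\up t$ with $t\prec s$ and $[t]\le[s]$. By
condition~2, its value is therefore at most $[s]$, and its subterms have height
at most $\omega^2\cdot\gamma+\omega\cdot(m-i)+1$. By
Lemma~\ref{lem:driver}(3), these bounds apply to all outputs of $G_o(a,b)$ when
$a+b=p$. Hence $G_o(a,b)$ has value at most $[s]$, and is strictly lower than the
left-hand side of (R9). The same bounds cover the second rule of (R11). For the
remaining rules the inequality on values is immediate, so no step increases a
value.

\emph{Minimal terms.} The root of a minimal non-terminating term is not $0$,
$\su$, $\up$ or $\sy{maj}$. It is not $+$ either, by induction on the arguments
for ${\to}\cup{\rhd}$. Fix a valuation. Compare minimal terms lexicographically
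by their height, then by the multiset of their ordinary arguments under
${\to}\cup{\rhd}$, and then by their configuration. This order is well founded,
and steps below the root do not increase it.

We check that, in ($*$), $u\sigma$ is smaller than $l\sigma$. For (R2) and
(R12), the height is unchanged and an argument decreases. For the changes of
configuration listed above, the height does not increase and the ordinary
arguments are unchanged. In all other cases the height decreases:
\begin{itemize}
\item for (R3) and the start of a run, by condition~1;
\item for (R4), (R7) and the subterms of outputs in Execute, Exit and Stop, by
the definition of heights;
\item for the arbiter in (R9) and for the second rule of (R11), by the bounds
above.
\end{itemize}
So there is no minimal term, and $\cR$ terminates.
\end{proof}

\subsection{Proof of the Main Theorems}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
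The system $\cR$ is finite, and it is convergent by
Propositions~\ref{prop:lc} and~\ref{prop:sn}. If $s\to_\cB^+t$, the basic rules
give $s\to^+\up t$. If $t$ is $\cB$-normal and has no labelled symbol, no rule of
$\cR$ applies to $\up t$.
\end{proof}

\begin{proof}[Proof that 1 implies 2 in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:finite} to the system of Proposition~\ref{prop:B}. The
normal form of a non-variable $\Sigma$-term $s$ is $\up\tau N(s)$, and
$N(s)=N(t)$ exactly when $s=_E t$. A variable is its own normal form, so it is
convertible to no other $\Sigma$-term. If $E$ is collapse-free, this agrees with
$E$.
\end{proof}

\section*{Conclusion}

For a first-order theory over a finite signature, adding symbols yields a finite
convergent system for the equations between non-variable terms exactly when the
theory is decidable and rigid. In particular, a collapse-free theory has a finite
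convergent conservative extension exactly under these two conditions. The device
used in~\cite{HB} for proof irrelevance thus applies to every such theory, and no
strategy, condition or ordering constraint has to be added to rewriting.

One case remains open: does every decidable rigid theory have a finite convergent
extension that also proves its collapsing equations, and no others? Some do,
including the first-order theory of pairs in~\cite{HB}. Our construction does not
give this, because a subterm that has been rewritten must keep a mark for the
terms above it.

\paragraph*{Perspectives}

Our systems are large and slow, and the theorem is an existence result. They are
also not left-linear. This matters for \textsc{Dedukti}, where confluence
together with $\beta$-reduction is usually established on untyped terms, so a
characterisation for left-linear systems would be useful. So would an extension
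to signatures with binders. Finally, we use symbols of arity greater than one
even for monoids. The theorem therefore does not say whether a monoid with a
decidable word problem embeds in a monoid with a finite convergent string
rewriting system.

\end{document}
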